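# Kernel regression duality from the best linear bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Jaakkola and Haussler that puts MAP estimation in log-concave regression models into a dual, kernel form. Every linear upper bound on the log-likelihood places a paraboloid above the log-posterior, and we show that the paraboloid with the lowest peak touches the log-posterior at that peak. The same argument covers non-differentiable losses and arbitrary kernels. It uses no minimax or duality theorem, no calculus of subgradients, and no separate proof that the MAP estimate exists.

## 1 Introduction

A regression model with a Gaussian prior and a concave log-likelihood can be fitted by optimizing a few coefficients per training example, with the inputs entering only through a kernel function. This is the main theorem of Jaakkola and Haussler [6, Theorem 1]. They prove it for smooth losses and finitely many parameters by exchanging a maximum and a minimum, and they remark that it extends to piecewise differentiable losses and to all kernels. Later work has treated this and more general problems through convex duality [13, 9] and subgradients [3]. Here we prove the theorem and both extensions at once, by minimizing a single quadratic function over a convex set.

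We first explain the idea for logistic regression. We then state the general theorem and compare our argument with the existing ones. The proof, which has three short steps, is in Appendix A.

## 2 Logistic regression

Take inputs $X_t$ and labels $S_t=\pm1$ with probabilities $\sigma(S_t\theta^\top X_t)$, where $\sigma(z)=1/(1+e^{-z})$. Under a zero mean Gaussian prior with covariance $\Sigma$, the log-posterior is, up to a constant,

$$L(\theta)=\sum_t\log\sigma(S_t\theta^\top X_t)-\tfrac12\theta^\top\Sigma^{-1}\theta. \tag{1}$$

The tangent lines of the concave function $\log\sigma$ give the bounds $\log\sigma(z)\le\alpha z-H(\alpha)$, where $0<\alpha<1$ and $H$ is the binary entropy (Appendix C). Using one such bound for each example and completing the square, we get

$$L(\theta)\le E-\tfrac12(\theta-\mu)^\top\Sigma^{-1}(\theta-\mu), \tag{2}$$

where $\mu=\sum_t\alpha_tS_t\Sigma X_t$ and

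$$E=\tfrac12\sum_{t,t'}\alpha_t\alpha_{t'}S_tS_{t'}X_t^\top\Sigma X_{t'}-\sum_tH(\alpha_t). \tag{3}$$

The right side of Eq. (2) is a paraboloid with a peak of height $E$ at $\mu$, and $-E$ is the dual objective. So the dual problem asks for the lowest peak. This reading of the dual is familiar [6, 8].

The question is why the lowest peak lies at the MAP estimate. If the bound were slack at $\mu$, we could mix it with a little of the bound that is exact at $\mu$. This lowers the paraboloid at $\mu$ to first order, while the resulting shift of the peak affects its height only to second order. The lowest peak must therefore lie on the graph of $L$, and Eq. (2) then shows that $\mu$ is the only maximizer of $L$. Appendix A carries out this reasoning for a general model.

## 3 General kernel regression

Let $P(Y|X,\theta)=P(Y|Z_1,\ldots,Z_m)$, where $Y$ is discrete or continuous and $Z_i=\langle\theta_i,\phi_i(X)\rangle$. For each $i$, the parameter $\theta_i$ and the feature vector $\phi_i(X)$ lie in a real inner product space of any dimension. We write

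$$K_i(X,X')=\langle\phi_i(X),\phi_i(X')\rangle,\qquad \langle\theta,\theta'\rangle=\sum_i\langle\theta_i,\theta_i'\rangle .$$

For a training set $\{Y_t,X_t\}_{t=1}^T$ and arrays $z,\lambda\in\mathbb R^{Tm}$, with $z_t=(z_{t,1},\ldots,z_{t,m})$, define

$$\ell(z)=\sum_t\log P(Y_t|z_t),\qquad Z(\theta)_{t,i}=\langle\theta_i,\phi_i(X_t)\rangle,\qquad \theta_i^\lambda=\sum_t\lambda_{t,i}\phi_i(X_t). \tag{4}$$

A MAP estimate is a maximizer of

$$L(\theta)=\ell(Z(\theta))-\tfrac12\|\theta\|^2. \tag{5}$$

**Theorem 1** *Assume that each $\log P(Y_t|\cdot)$ is a finite concave function on $\mathbb R^m$, and let*

$$F_t(\lambda_t)=\inf_{z_t\in\mathbb R^m}\{\lambda_t\cdot z_t-\log P(Y_t|z_t)\}, \tag{6}$$

$$J(\lambda)=-\tfrac12\sum_{i,t,t'}\lambda_{t,i}\lambda_{t',i}K_i(X_t,X_{t'})+\sum_tF_t(\lambda_t). \tag{7}$$

*Then 1) $J$ attains a finite maximum, and there is exactly one MAP estimate $\theta_{MAP}$; 2) every maximizer $\lambda$ of $J$ satisfies $\theta_{MAP}=\theta^\lambda$ and $L(\theta_{MAP})=-J(\lambda)$, so that for every input $X$*

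$$P(Y|X,\theta_{MAP})=P(Y|\hat Z_1,\ldots,\hat Z_m),\qquad \hat Z_i=\sum_t\lambda_{t,i}K_i(X_t,X); \tag{8}$$

*3) if the functions $\log P(Y_t|\cdot)$ are differentiable, then $J$ has only one maximizer.*

We write an infimum in Eq. (6) because it may be unattained or equal to $-\infty$. Each $F_t$ is an infimum of affine functions, and the first term of Eq. (7) is $-\frac12\|\theta^\lambda\|^2$, so $J$ is concave.

### 3.1 The prior and the kernel

To recover the statement in [6], let the prior be a zero mean Gaussian with covariance $\mathrm{diag}(\Sigma_1,\ldots,\Sigma_m)$. In the $i$th block take $\langle u,v\rangle=u^\top\Sigma_i^{-1}v$ and $\phi_i(X)=\Sigma_iX$. Then $Z_i=\theta_i^\top X$, the kernel is $K_i(X,X')=X^\top\Sigma_iX'$, and $L$ is the log-posterior up to a constant. If $\Sigma_i$ is singular, we work on its range, which carries the prior, and use the pseudo-inverse.

For an arbitrary positive semi-definite kernel, take $\phi_i(X)=K_i(X,\cdot)$ in its reproducing kernel Hilbert space [12]. As is customary, Eq. (5) then serves as the definition of MAP estimation.

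The discussion in [6] allows for several optimal $\lambda$. By part 3 this cannot happen under the hypotheses stated there, even with singular kernel matrices. It can happen when the loss has a kink (Appendix C).

### 3.2 Other proofs

The conclusions of Theorem 1 are standard consequences of convex analysis, and our contribution is the proof. The original argument [6] writes each loss as the transform of its Legendre transform, eliminates $\theta$, and proves a minimax equality starting from a MAP estimate. A common alternative is to quote Fenchel's duality theorem, as in [9]. This moves the work into that theorem, whose usual proof finds a supporting plane for an auxiliary optimal value function [2]. The existence of $\theta_{MAP}$ must still be shown separately.

The shortest direct argument we know is to verify optimality with the standard formula for the duality gap (see e.g. [1]),

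$$-J(\lambda)-L(\theta)=\tfrac12\|\theta-\theta^\lambda\|^2+\Big[\lambda\cdot Z(\theta)-\ell(Z(\theta))-\sum_tF_t(\lambda_t)\Big]. \tag{9}$$

Both terms on the right are non-negative. To make them vanish, one needs two further results.

First, $\theta_{MAP}$ must exist. This takes a compactness argument, and for a general kernel also weak compactness or a reduction to the span of the data.

Second, one needs a supporting plane of $\ell$ at $Z(\theta_{MAP})$ whose slope *also* satisfies $\theta^\lambda=\theta_{MAP}$. For smooth losses this follows from $\nabla L=0$. At a kink an arbitrary supporting plane will not do (Appendix C). The right one is obtained from the sum and chain rules for subgradients [10, Theorems 23.8 and 23.9], or from a smoothing limit as suggested in [6].

Our proof needs neither result. Its one compactness argument takes place in $\mathbb R^{Tm+1}$ whatever the kernel, and $\theta_{MAP}$ comes out of a completed square. It can use *any* supporting plane of $\ell$, such as a tangent plane or a linear piece of the hinge loss. If one considers only smooth losses and takes the existence of $\theta_{MAP}$ for granted, then Eq. (9) already finishes in a few lines, and we claim no saving in that case. The saving is in the complete proof of the theorem together with the two extensions asserted in [6].

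The computation in our second step has clear precedents. A step toward a supporting plane is known to improve the dual objective in proportion to the duality gap. This drives the convergence analyses of Bach [1], Lacoste-Julien et al. [7], and Shalev-Shwartz and Zhang [11, Lemma 1], which are the closest work to ours. Those papers take the duality as known and derive rates, whereas we apply the step once, at the optimum, to obtain the duality itself. Mixing an optimizer with a competitor is also a classical device in saddle point proofs [4, Chapter VI], and affine bounds have been used as dual variables elsewhere (recently in [5]).

## 4 Discussion

Keeping the intercept of a linear bound as a free variable turns the dual objective into a quadratic polynomial and moves everything about the loss into a convex constraint set. The only function we have to differentiate is that polynomial, which is why kinks and infinite dimensional feature spaces leave the three steps unchanged. Concavity of the log-likelihood serves only to provide a supporting plane at each point. Differentiability is needed only for the uniqueness of the coefficients.

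## References

[1] Bach F. (2015). Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization* **25**: 115–129. arXiv:1211.6302.

[2] Borwein J. and Lewis A. (2006). *Convex analysis and nonlinear optimization.* Second edition, Springer.

[3] De Vito E., Rosasco L., Caponnetto A., Piana M. and Verri A. (2004). Some properties of regularized kernel methods. *Journal of Machine Learning Research* **5**: 1363–1390.

[4] Ekeland I. and Temam R. (1976). *Convex analysis and variational problems.* North-Holland.

[5] Grimmer B. and Wang A. L. (2026). Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875.

[6] Jaakkola T. and Haussler D. (1999). Probabilistic kernel regression models. In *Proceedings of the Seventh International Workshop on Artificial Intelligence and Statistics.*

[7] Lacoste-Julien S., Jaggi M., Schmidt M. and Pletscher P. (2013). Block-coordinate Frank-Wolfe optimization for structural SVMs. In *International Conference on Machine Learning.* arXiv:1207.4747.

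[8] Minka T. (2003). A comparison of numerical optimizers for logistic regression. Technical report.

[9] Rifkin R. and Lippert R. (2007). Value regularization and Fenchel duality. *Journal of Machine Learning Research* **8**: 441–479.

[10] Rockafellar R. (1970). *Convex analysis.* Princeton University Press.

[11] Shalev-Shwartz S. and Zhang T. (2013). Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research* **14**: 567–599. arXiv:1209.1873.

[12] Wahba G. (1990). *Spline models for observational data.* SIAM.

[13] Zhang T. (2002). On the dual formulation of regularized linear systems with convex risks. *Machine Learning* **46**: 91–129.

## A Proof of Theorem 1

By Eq. (4), $\theta^\lambda$ is linear in $\lambda$ and

$$\lambda\cdot Z(\theta)=\langle\theta^\lambda,\theta\rangle. \tag{10}$$

Call $(b,\lambda)\in\mathbb R\times\mathbb R^{Tm}$ a *bound* if $\ell(z)\le b+\lambda\cdot z$ for all $z$, and call it *tight* at any $z$ where equality holds. The bounds form a closed convex set, being an intersection of closed half-spaces. At every point some bound is tight: take the tangent plane of $\ell$, or any supporting plane if $\ell$ is not differentiable (Appendix B).

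By Eq. (6), $(b,\lambda)$ is a bound exactly when $b\ge-\sum_tF_t(\lambda_t)$. Hence maximizing $J$ is the same as minimizing

$$E(b,\lambda)=b+\tfrac12\|\theta^\lambda\|^2 \tag{11}$$

over all bounds. Call a minimizer a *best* bound. The maximizers of $J$ are precisely the slopes $\lambda$ of best bounds, and for these $J(\lambda)=-E(b,\lambda)$.

**1) A best bound exists.** Let $c$ be the least value of $\ell$ at the unit coordinate vectors and their negatives. Evaluating a bound at these points gives

$$E(b,\lambda)\ \ge\ b\ \ge\ c+\max_{t,i}|\lambda_{t,i}|. \tag{12}$$

The bounds with $E\le r$ therefore form a compact set, which is non-empty for large $r$. So the continuous function $E$ attains its minimum.

**2) A best bound $(b,\lambda)$ is tight at $\hat z=Z(\theta^\lambda)$.** Let $(b',\lambda')$ be any bound that is tight at $\hat z$. The segment from $(b,\lambda)$ to $(b',\lambda')$ consists of bounds, so the derivative of $E$ along it is non-negative at its start. By Eq. (10) this says

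$$0\ \le\ b'-b+\langle\theta^{\lambda'-\lambda},\theta^\lambda\rangle\ =\ (b'+\lambda'\cdot\hat z)-(b+\lambda\cdot\hat z)\ =\ \ell(\hat z)-(b+\lambda\cdot\hat z). \tag{13}$$

The reverse inequality holds because $(b,\lambda)$ is a bound.

**3) Its slope gives the MAP estimate.** For every $\theta$, the bound and Eq. (10) give

$$L(\theta)\ \le\ b+\langle\theta^\lambda,\theta\rangle-\tfrac12\|\theta\|^2\ =\ E(b,\lambda)-\tfrac12\|\theta-\theta^\lambda\|^2, \tag{14}$$

with equality at $\theta=\theta^\lambda$ by step 2. Thus $\theta^\lambda$ is the unique maximizer of $L$, and $L(\theta^\lambda)=E(b,\lambda)=-J(\lambda)$. Taking the inner product of $\theta^\lambda_i$ with $\phi_i(X)$ gives Eq. (8). This proves parts 1 and 2.

Finally, by step 2 the function $b+\lambda\cdot z-\ell(z)$ has a minimum at $\hat z=Z(\theta_{MAP})$. If $\ell$ is differentiable, this forces $\lambda=\nabla\ell(Z(\theta_{MAP}))$, which proves part 3. □

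## B Supporting planes without derivatives

A finite concave function $\ell$ on $\mathbb R^n$ has a tight bound at every point [10, Theorem 23.4]. For the differentiable losses of [6] this is the tangent plane. For completeness we include the classical Hahn–Banach argument for the general case.

Translate so that the point is $0$ and $\ell(0)=0$. Suppose that a linear function $g$ satisfies $\ell\le g$ on the span $V$ of the first $k-1$ coordinate vectors, which is trivially so for $k=1$. Let $e$ be the $k$th coordinate vector. For $u,v\in V$ and $r,s>0$, concavity gives

$$s\,\ell(u+re)+r\,\ell(v-se)\ \le\ (r+s)\,\ell\Big(\frac{su+rv}{r+s}\Big)\ \le\ s\,g(u)+r\,g(v), \tag{15}$$

and hence

$$\frac{\ell(u+re)-g(u)}{r}\ \le\ \frac{g(v)-\ell(v-se)}{s}. \tag{16}$$

Choose $g(e)$ between the supremum of the left side and the infimum of the right side, and extend $g$ linearly. Then $\ell\le g$ on $V+\mathbb Re$. After $n$ steps we have a bound on $\mathbb R^n$ that is tight at $0$. □

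## C Examples

For the logistic loss and $0<\alpha<1$, the weighted inequality of arithmetic and geometric means gives

$$1+e^{-z}=(1-\alpha)\frac1{1-\alpha}+\alpha\frac{e^{-z}}{\alpha}\ \ge\ e^{H(\alpha)-\alpha z}, \tag{17}$$

with equality when $\alpha=\sigma(-z)$. This is the bound used in Section 2, and it shows that $F_t(S_t\alpha)=H(\alpha)$.

The proof never uses the normalization of $P$, so we may replace $\log P(Y_t|z)$ by the negative hinge loss $\min\{0,S_tz-1\}$. Then $F_t(S_t\alpha)$ equals $\alpha$ on $[0,1]$ and $-\infty$ elsewhere, and Theorem 1 gives the dual of the support vector machine without a bias term.

Now take two identical examples with $X_t=S_t=1$ and prior variance $2$. Then

$$L(\theta)=2\min\{0,\theta-1\}-\theta^2/4,\qquad J(\lambda)=(\lambda_1+\lambda_2)-(\lambda_1+\lambda_2)^2\quad\text{on }[0,1]^2. \tag{18}$$

Here $\theta_{MAP}=1$, and $J$ is maximal on the whole segment $\lambda_1+\lambda_2=\frac12$. So differentiability cannot be dropped from part 3.

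The slopes of the bounds that are tight at $Z(\theta_{MAP})=(1,1)$ fill the square $[0,1]^2$. Its corners are the slopes of the four linear pieces of $\ell$. None of these four makes the gap in Eq. (9) vanish, but any of the four pieces can serve as $(b',\lambda')$ in step 2.
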